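\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}

\title{Optimal Complexity of Minibatch Three Points Methods\\ for Unconstrained Smooth Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero order minimization of a nonconvex finite sum on $\R^d$ when only the mean smoothness constant of the components and the variance of their values are bounded. The known guarantee for the minibatch stochastic three points method (\texttt{MiSTP}) in this setting is $O(d^3\e^{-6})$ evaluations for an $\e$-stationary point, with minibatches of size $O(d^2\e^{-4})$. We show that adding a scalar random perturbation to the comparison gives $O(d^{3/2}\e^{-6})$ evaluations, with a minibatch size independent of $d$. Once $d$ exceeds a squared logarithm of the other parameters, this bound is optimal up to an absolute constant among all methods that evaluate each sampled component at three points. We also show that unmodified \texttt{MiSTP} visits an $\e$-stationary point within a factor $O(\sqrt{\log d})$ of the optimal cost.
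\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{problem}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where the components are smooth, possibly nonconvex, and accessible only through their values. We look for a point with $\|\nabla f(x)\|\le\e$ and count evaluations of single components. Let $L$ be the arithmetic mean of the smoothness constants of the $f_i$, let $A$ bound the variance of $f_i(x)$ over $i$, and let $\Delta$ bound the initial gap.

The stochastic three points method of \citet{STP} moves to the best of $x$ and $x\pm\alpha s$, for a random direction $s$. \citet{MiSTP} introduced \texttt{MiSTP}, which makes this choice using a minibatch average. For Gaussian directions, their main theorem gives $O(dL\Delta/\e^2)$ iterations when the standard deviation $\sigma$ of the minibatch value is at most a small multiple of $\e^2/(dL)$. This calls for minibatches of order $d^2L^2A/\e^4$ and for $O(d^3L^3A\Delta/\e^6)$ evaluations. \citet{Chayti} obtained the same order assuming smoothness of $f$ alone. Gradient estimation reaches $O(d^2\e^{-6})$ in related models: see \citet{Akhavan} for additive noise with bounded second moment, and \citet{CSX} for smooth comparison oracles.

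Better powers of $\e$ are known under other hypotheses. With a common smoothness constant and a bound on the variance of the \emph{gradients}, $O(d\e^{-4})$ evaluations suffice \citep{GL,Chayti}, and variance reduction improves this further \citep{Ji}. The constants in those results are not controlled by $L$ and $A$. Lower bounds in which the dimension multiplies a power of $1/\e$ are recent. \citet{Zhang} proved one on Euclidean balls. \citet{Xia} proved a bound of order $d\e^{-4}$ on $\R^d$ for Lipschitz samples, in dimension at least of order $\e^{-2}\log(1/\e)$.

We keep the assumptions of \citet{MiSTP} on the objective and determine the complexity of three points methods under them. The starting observation is that a smooth error with small values has a small gradient. Its typical size is at most of order $d^{1/4}\sqrt{L\sigma}$ in norm, and at most of order $\sqrt{L\sigma}$ along any fixed direction. The first quantity slows the method down, but we can arrange that only the second one biases it.

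\subsection{Contributions}

Put $\rho=L\sqrt A/\e^2$ and
\begin{equation}\label{eq:Nstar}
N_*=\frac{L\Delta}{\e^2}\left(d+d^{3/2}\rho+d^{3/2}\rho^2\right).
\end{equation}
\begin{itemize}
\item A dithered version of \texttt{MiSTP} tolerates the dimension-free noise level $\sigma\le\e^2/(144L)$ and uses $O(N_*)$ evaluations (Theorem~\ref{thm:dither}).
\item For \texttt{MiSTP} itself, the factor $d$ in the admissible noise level can be replaced by $d^{1/4}$ (Theorem~\ref{thm:plain}). If it is enough to visit an $\e$-stationary point, a minibatch size logarithmic in $d$ suffices (Theorem~\ref{thm:hit}).
\item Above a squared-logarithmic dimension, every three points method needs $\Omega(N_*)$ evaluations (Theorem~\ref{thm:lower}).
\end{itemize}
For $\rho\ge1$ and $d\ge2$, the orders of magnitude are as follows.
\begin{center}
\begin{tabular}{llll}
\hline
Result & Criterion & Minibatch size & Evaluations\\
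\hline
\citet{MiSTP} & expected gradient norm & $d^2\rho^2$ & $d^3\,L^3A\Delta/\e^6$\\
\texttt{MiSTP}, Theorem~\ref{thm:plain} & expected gradient norm & $d^{1/2}\rho^2$ & $d^{7/4}\,L^3A\Delta/\e^6$\\
\texttt{MiSTP}, Theorem~\ref{thm:hit} & first visit & $\rho^2\log d$ & $d^{3/2}\sqrt{\log d}\,L^3A\Delta/\e^6$\\
Dithered, Theorem~\ref{thm:dither} & expected gradient norm & $\rho^2$ & $d^{3/2}\,L^3A\Delta/\e^6$\\
Lower bound, Theorem~\ref{thm:lower} & both & any & $d^{3/2}\,L^3A\Delta/\e^6$\\
\hline
\end{tabular}
\end{center}

\subsection{Outline}

Section~\ref{sec:method} gives the algorithm and the assumptions. Section~\ref{sec:dir} fixes the search directions, and Section~\ref{sec:key} proves the two lemmas behind the upper bounds. The theorems are stated in Section~\ref{sec:complexity} and proved in Appendix~\ref{app}. Section~\ref{sec:conclusion} discusses their scope.

\subsection{Notation}

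We write $\|\cdot\|$ for the Euclidean norm and the operator norm. The letters $c,C$ denote positive absolute constants that may change from line to line. A minibatch $\B$ consists of $b$ indices drawn uniformly, with or without replacement unless we specify which, and
\[
f_\B=\frac1b\sum_{i\in\B}f_i,\qquad L_\B=\frac1b\sum_{i\in\B}L_i .
\]

\section{Dithered MiSTP method}\label{sec:method}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: \texttt{MiSTP} with dither level $\gamma$}

\textbf{Initialization.} Fix $x_0\in\R^d$, a stepsize $\alpha>0$ and $\gamma\ge0$.

\textbf{For} $k=0,1,2,\dots$
\begin{enumerate}
\item Draw independently $s_k\sim N(0,I_d/d)$, $\zeta_k\sim N(0,1/d)$ and a minibatch $\B_k$.
\item Let $\omega_k$ minimize $f_{\B_k}(x_k+\omega\alpha s_k)+\omega\alpha\gamma\zeta_k$ over $\omega\in\{-1,0,1\}$.
\item Set $x_{k+1}=x_k+\omega_k\alpha s_k$.
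\end{enumerate}
\end{minipage}}
\end{center}

For $\gamma=0$ this is \texttt{MiSTP}. For any $\gamma$, an iteration costs $3b$ evaluations. Adding noise before taking a sign is a known way to reduce bias; \citet{Chen} used it for sign-based gradient methods. Here the point is how little noise is needed. The next two assumptions are those of \citet{MiSTP}.

\begin{ass}\label{ass:smooth}
Each $\nabla f_i$ is $L_i$-Lipschitz, and $f$ is bounded below. We set $L=\frac1n\sum_iL_i$ and fix $\Delta\ge f(x_0)-\inf f$.
\end{ass}

\begin{ass}\label{ass:var}
For every $x\in\R^d$, $\Exp[(f_\B(x)-f(x))^2]\le\sigma^2$.
\end{ass}

Thus $f$ is $L$-smooth and $\Exp L_\B=L$. Assumption~\ref{ass:var} holds with $\sigma^2=A/b$ whenever
\begin{equation}\label{eq:A}
\sup_{x\in\R^d}\frac1n\sum_{i=1}^n(f_i(x)-f(x))^2\le A .
\end{equation}

\subsection{Choice of the directions}\label{sec:dir}

Our upper bounds use Gaussian directions, normalized so that $\Exp\|s_k\|^2=1$. Let $\mu=\sqrt{2/(\pi d)}$. If $\hat s\sim N(0,I_{d+1}/d)$ and $w\ne0$, then splitting $v$ into its parts parallel and orthogonal to $w$ gives
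\begin{equation}\label{eq:sign}
\Exp|\inner{v}{\hat s}|=\mu\|v\|,\qquad
\Exp\big[\inner{v}{\hat s}\operatorname{sign}\inner{w}{\hat s}\big]=\mu\frac{\inner vw}{\|w\|}.
\end{equation}
The second identity is familiar from one-bit compressed sensing \citep{PV}.

\subsection{Key lemmas}\label{sec:key}

Assumptions~\ref{ass:smooth} and~\ref{ass:var} are in force in this subsection. Define
\[
\tau=2\sqrt{L\sigma},\qquad G=3d^{1/4}\sqrt{L\sigma},\qquad \Gamma=G+\e .
\]
The first lemma is a random version of Landau's interpolation inequality. Its second part uses Gaussian smoothing \citep{NS}, which \citet{Jin} applied to uniformly bounded errors in function values.

\begin{lem}\label{lem:noise}
Let $h=f_\B-f$. For every $x$ and every fixed unit vector $v$,
\[
\Exp|\inner{\nabla h(x)}{v}|\le\tau,\qquad \Exp\|\nabla h(x)\|\le G .
\]
\end{lem}

\begin{proof}
The function $h$ is $(L_\B+L)$-smooth, so for every $r>0$
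\begin{equation}\label{eq:landau}
|\inner{\nabla h(x)}{v}|\le\frac{|h(x+rv)|+|h(x-rv)|}{2r}+\frac{(L_\B+L)r}{2}.
\end{equation}
The right side has mean at most $\sigma/r+Lr$, whose infimum over $r$ is $\tau$.

Next let $Z\sim N(0,I_d)$ and $y=x+rZ/\sqrt d$. Integration by parts gives $\Exp_Z\nabla h(y)=\frac{\sqrt d}{r}\Exp_Z[h(y)Z]$. Testing against unit vectors and using Cauchy--Schwarz, we get $\|\Exp_Z[h(y)Z]\|\le(\Exp_Zh(y)^2)^{1/2}$. Moreover $\|\nabla h(x)-\Exp_Z\nabla h(y)\|\le(L_\B+L)r$. Averaging over $\B$ gives $\Exp\|\nabla h(x)\|\le\sqrt d\,\sigma/r+2Lr$, and the infimum over $r$ is at most $G$.
\end{proof}

Fix $x$ and write $\nabla f(x)=tu$ with $t\ge0$ and $\|u\|=1$. Define the following functions of the minibatch:
\begin{equation}\label{eq:Q}
g=\nabla f_\B(x),\quad N=\sqrt{\|g\|^2+\gamma^2},\quad \ell=\frac{6\alpha L_\B}{\mu},\quad
Q=\frac{\inner ug}{N}-\min\Big\{\frac{\ell}{N},2\Big\},
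\end{equation}
with $Q=-2$ if $N=0$. Note that $Q\ge-3$.

\begin{lem}\label{lem:key}
The iterates of Algorithm 1 satisfy
\[
\Exp[f(x_{k+1})\mid x_k=x]\le f(x)-\alpha\mu t\,\Exp Q+\tfrac L2\alpha^2 .
\]
\end{lem}

\begin{proof}
Drop the index $k$ and condition on $\B$. By smoothness of $f$, it suffices to prove $\Exp[\omega\inner us]\le-\mu Q$. If $N=0$, this follows from $\Exp|\inner us|=\mu$, so assume $N>0$.

Put $\hat g=(g,\gamma)$, $\hat u=(u,0)$ and $\hat s=(s,\zeta)=Z/\sqrt d$, where $Z\sim N(0,I_{d+1})$. After subtracting $f_\B(x)$, the three numbers compared in step 2 are $0$ and $\pm\alpha\inner{\hat g}{\hat s}+r_\pm$, with $|r_\pm|\le L_\B\alpha^2\|s\|^2/2$. Hence $\omega=-\operatorname{sign}\inner{\hat g}{\hat s}$ outside the event
\[
E=\big\{|\inner{\hat g}{\hat s}|\le L_\B\alpha\|\hat s\|^2/2\big\}.
\]
By \eqref{eq:sign},
\begin{equation}\label{eq:drift}
\Exp[\omega\inner us]\le-\mu\frac{\inner ug}{N}+\frac2{\sqrt d}\Exp\big[|\inner{\hat u}{Z}|\ind_E\big].
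\end{equation}
The last term is at most $2\mu$. It remains to bound it by $\mu\ell/N$.

Rotate the coordinates so that $\hat g$ lies on the first axis and $\hat u$ in the span of the first two. Then $|\inner{\hat u}{Z}|\le|Z_1|+|Z_2|$ and $E=\{|Z_1|\le a\|Z\|^2/d\}$, where $a=L_\B\alpha\sqrt d/(2N)$. In particular $\Exp[|Z_1|\ind_E]\le a(d+1)/d\le2a$. Let $W=\|Z\|^2-Z_1^2$. On $E$, either $|Z_1|\le2aW/d$ or $|Z_1|\ge d/(2a)$. Therefore
\[
\Prob(E\mid Z_2,\dots,Z_{d+1})\le\sqrt{2/\pi}\;\frac{2a(W+1)}d .
\]
Since $\Exp[|Z_2|(W+1)]=(d+2)\sqrt{2/\pi}$, we obtain $\Exp[|Z_2|\ind_E]\le4a$. The last term of \eqref{eq:drift} is thus at most $12a/\sqrt d=\mu\ell/N$.
\end{proof}

\section{Complexity analysis}\label{sec:complexity}

Throughout this section $L\Delta\ge\e^2$. All iteration counts are multiples of
\[
K_0=\frac{L\Delta\Gamma^2}{\mu^2\e^4}=O\left(\frac{dL\Delta}{\e^2}\Big(1+\frac{\sqrt d\,L\sigma}{\e^2}\Big)\right).
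\]
When $\sigma^2=A/b$, the number of evaluations in $O(K_0)$ iterations is
\begin{equation}\label{eq:cost}
O(bK_0)=O\left(\frac{L\Delta}{\e^2}\big(db+d^{3/2}\rho\sqrt b\big)\right).
\end{equation}

\begin{thm}[dithered method]\label{thm:dither}
Suppose that Assumptions~\ref{ass:smooth} and~\ref{ass:var} hold with $\sigma\le\e^2/(144L)$. Run Algorithm 1 with $\gamma=\Gamma$ and $\alpha=\mu\e^2/(72L\Gamma)$. For every $K\ge1000K_0$,
\begin{equation}\label{eq:goal}
\frac1K\sum_{k=0}^{K-1}\Exp\|\nabla f(x_k)\|\le\e .
\end{equation}
In particular, under \eqref{eq:A}, the minibatch size $b=\max\{1,\lceil(144\rho)^2\rceil\}$ gives \eqref{eq:goal} with $O(N_*)$ evaluations.
\end{thm}
\begin{proof} See Appendix~\ref{app:dither}. \end{proof}

The bound \eqref{eq:goal} implies $\min_{k<K}\Exp\|\nabla f(x_k)\|\le\e$, the criterion of \citet{MiSTP}. The next two results concern their method with no change.

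\begin{thm}[\texttt{MiSTP}]\label{thm:plain}
Suppose that Assumptions~\ref{ass:smooth} and~\ref{ass:var} hold with $\sigma\le\e^2/(4000Ld^{1/4})$. Run Algorithm 1 with $\gamma=0$ and $\alpha=\mu\e^2/(340L\Gamma)$. Then \eqref{eq:goal} holds for every $K\ge2720K_0$.
\end{thm}
\begin{proof} See Appendix~\ref{app:plain}. \end{proof}

For $\sigma\le c\e^2/(L\sqrt d)$ we have $K_0=O(dL\Delta/\e^2)$. So the known iteration bound remains valid, up to a constant, at a noise level larger by a factor of order $\sqrt d$.

\begin{thm}[first visit of \texttt{MiSTP}]\label{thm:hit}
There are absolute constants $c_0,C_0>0$ with the following property. Suppose that Assumption~\ref{ass:smooth} and \eqref{eq:A} hold. Sample with replacement, with $b\ge C_0(1+\rho^2)\log(2d)$, and put $\sigma^2=A/b$. Run Algorithm 1 with $\gamma=0$ and $\alpha=c_0\mu\e^2/(L\Gamma)$. Then
\[
\Exp\big[\inf\{k:\|\nabla f(x_k)\|\le\e\}\big]\le C_0K_0 .
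\]
\end{thm}
\begin{proof} See Appendix~\ref{app:hit}. \end{proof}

For $\rho\ge1$ and the smallest admissible $b$, the expected cost in Theorem~\ref{thm:hit} is $O(N_*\sqrt{\log(2d)})$ by \eqref{eq:cost}. We have not tried to make its constants small.

We turn to the lower bound. A \emph{three points method} works in rounds. In each round it chooses any three points of $\R^d$, as a measurable function of a random seed and the earlier answers. An index $i$ is then drawn uniformly and independently of the past, and the method receives $i$ and the values of $f_i$ at the three points. A final output is treated as a point of one more round. An iteration of Algorithm 1 with replacement consists of $b$ rounds. The definition also allows arbitrary direction distributions, momentum and two-point gradient estimators.

\begin{thm}[lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $L,\Delta,\e>0$ and $A\ge0$ satisfy
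\[
L\Delta\ge C\e^2,\qquad d\ge C\log^2\big((1+\rho)L\Delta/\e^2\big).
\]
For every three points method there is a finite sum \eqref{problem} satisfying $\frac1n\sum_iL_i\le L$, $f(0)-\inf f\le\Delta$ and \eqref{eq:A}, on which, with probability at least $1/2$, all points of the first $cN_*$ rounds have $\|\nabla f\|\ge3\e$.
\end{thm}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

In this range of parameters, Theorems~\ref{thm:dither} and~\ref{thm:lower} show that the minimax number of evaluations needed by a three points method to output $\hat x$ with $\Exp\|\nabla f(\hat x)\|\le\e$ is $\Theta(N_*)$.

\section{Conclusion}\label{sec:conclusion}

Under bounds on the mean smoothness constant and on the variance of the values, three points methods have complexity of order $d^{3/2}\e^{-6}$. Dithered \texttt{MiSTP} attains it, and \texttt{MiSTP} visits a stationary point at nearly the same cost. The lower bound is a worst case over $n$, and its instances have many components. It does not cover methods that choose their indices or evaluate a sampled component at more than three points. We do not know whether the exponent $7/4$ obtained from Theorem~\ref{thm:plain}, or the logarithm in Theorem~\ref{thm:hit}, is necessary for the undithered method.

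\appendix
\section{Proofs}\label{app}

In the first two proofs, $\bar t$ denotes the left side of \eqref{eq:goal}. We use that $t\mapsto t^2/(t+a)$ is convex and increasing on $[0,\infty)$ for $a\ge0$.

\subsection{Proof of Theorem~\ref{thm:dither}}\label{app:dither}

We have $N\ge\Gamma$, and $\Exp N\le t+G+\Gamma\le t+2\Gamma$ by Lemma~\ref{lem:noise}. Also $\tau\le\e/6$ and $\Exp\ell=\e^2/(12\Gamma)\le\e/12$. Write $\inner ug=t+\inner{u}{g-tu}$. Jensen's inequality and Lemma~\ref{lem:noise} give
\[
\Exp Q\ge\frac{t}{\Exp N}-\frac{\tau+\Exp\ell}{\Gamma}\ge\frac t{t+2\Gamma}-\frac{\e}{4\Gamma}.
\]
Sum Lemma~\ref{lem:key} over $k<K$ and apply Jensen's inequality again:
\[
\bar t\left(\frac{\bar t}{\bar t+2\Gamma}-\frac{\e}{4\Gamma}\right)
\le\frac{\Delta}{\alpha\mu K}+\frac{L\alpha}{2\mu}
\le\left(\frac{72}{1000}+\frac1{144}\right)\frac{\e^2}{\Gamma}<\frac{\e^2}{12\Gamma}.
\]
If $\bar t\ge\e$, then $\bar t/(\bar t+2\Gamma)\ge\e/(3\Gamma)$, and the left side is at least $\e^2/(12\Gamma)$. Hence $\bar t<\e$. The number of evaluations follows from \eqref{eq:cost}. \qed

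\subsection{Proof of Theorem~\ref{thm:plain}}\label{app:plain}

Let $t>0$. On the event $\{|\inner{u}{g-tu}|+\ell\le t/2\}$,
\[
Q\ge\frac{\inner ug-\ell}{\|g\|}\ge\frac{t}{2(t+\|g-tu\|)} .
\]
The last expression never exceeds $1/2$, and $Q\ge-3$ always. By Markov's inequality the event fails with probability at most $2(\tau+\Exp\ell)/t$. Therefore
\[
t\,\Exp Q\ge\frac{t^2}{2(t+G)}-7(\tau+\Exp\ell),
\]
which also holds at $t=0$, with the first term read as zero. Summing Lemma~\ref{lem:key} gives
\[
\frac{\bar t^{\,2}}{2(\bar t+G)}\le7\tau+\frac{85}{2}\,\frac{L\alpha}{\mu}+\frac{\Delta}{\alpha\mu K}.
\]
The bound on $\sigma$ implies $\tau\Gamma=6d^{1/4}L\sigma+2\e\sqrt{L\sigma}\le\e^2/28$. Each of the last two terms is at most $\e^2/(8\Gamma)$. So the right side is at most $\e^2/(2\Gamma)$, which is the value of the left side at $\bar t=\e$. \qed

\subsection{Proof of Theorem~\ref{thm:hit}}\label{app:hit}

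Without dither, minibatches with an unusually small $\|g\|$ get a large weight in $Q$. We use independence of the indices to show that no single index can increase this weight much on average.

Let $\eta=1/(2\cdot10^6)$, $c_0=\eta/6$ and $M=(1+\rho^2)/\eta^3$. Take $C_0$ so large that $b\ge64M\log(1000d^{1/4})$. We claim that
\begin{equation}\label{eq:claim}
\Exp Q\ge\frac{t}{4(2t+G)}\qquad\text{whenever }t>\e .
\end{equation}
Given this, Lemma~\ref{lem:key} shows that from every point with $t>\e$ the expected decrease of $f$ is at least
\[
\frac{\alpha\mu\e^2}{8\Gamma}-\frac{L\alpha^2}2\ge\frac{\alpha\mu\e^2}{16\Gamma}.
\]
Stop at the first visit or at time $k$, whichever comes first, sum these decreases, and let $k\to\infty$. The expected time of the first visit is at most $16\Gamma\Delta/(\alpha\mu\e^2)=16K_0/c_0$, as required.

To prove \eqref{eq:claim}, divide all $f_i$ by $t$. This leaves $Q$ unchanged. In the new units $t=1$, $L\sqrt A\le\rho$, $\Exp\ell\le\eta$ and $G\le3d^{1/4}$. Define
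\[
\Lambda=\Exp\frac1{1+\|g\|}\ge\frac1{2+G},\qquad \delta=2e^{-b/(64M)}\le\frac{\Lambda}{100}.
\]
We show that $\Exp Q\ge\Lambda/4$. A bar over a function of the index denotes its minibatch average.

\paragraph{Step 1: deviations in one direction.}
Fix a unit vector $v$ and let $\xi(i)=\inner{\nabla f_i(x)-u}{v}$, which has mean zero. Apply \eqref{eq:landau} to a single component with $r=\eta/L$. This gives $|\xi|\le U+V$, where $U,V\ge0$, $\Exp U^2\le AL^2/\eta^2\le\eta M$ and $\Exp V=\eta$. Let $\xi'$ be $\xi$ clipped to absolute value at most $\min\{U,M\}$, and let $j_v=|\xi-\xi'|$. Then $j_v\le V+U\ind_{U>M}$, so $\Exp j_v\le2\eta$ and $|\Exp\xi'|\le2\eta\le1/8$. Bernstein's inequality gives
\[
\Prob\big(|\overline{\xi'}-\Exp\xi'|>\tfrac18\big)\le2\exp\left(-\frac{b/64}{2\eta M+M/6}\right)\le\delta .
\]
Hence, with probability at least $1-\delta$,
\begin{equation}\label{eq:onedir}
|\inner{g-u}{v}|\le\tfrac14+\bar j_v .
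\end{equation}

\paragraph{Step 2: shifts of the minibatch gradient.}
Write $g=S_b$, where $S_k=X_1+\dots+X_k$ and the summands are independent copies of $X=\nabla f_i(x)/b$. Let $R$ be the larger of $1$ and a median of $\|X\|$. Put
\[
w(z)=\frac1{R+\|z\|},\qquad W_k=\sup_{z\in\R^d}\Exp\, w(S_k+z)\le1 .
\]
If $\|X\|\le R$, then $w(y+X)\ge w(y)/2$ for all $y$. This has probability at least $1/2$, so $W_{k-1}\le4W_k$.

Fix $z$. If $\|z\|\le4$ or $\|g+z\|\ge\|z\|/2$, then $w(g+z)\le5w(g)$. Otherwise $v=-z/\|z\|$ satisfies $\inner{g-u}{v}>1$, so either \eqref{eq:onedir} fails or $\bar j_v\ge1/2$. Conditioning on one index at a time gives $\Exp[\bar j_v\,w(g+z)]\le2\eta W_{b-1}$. Consequently $W_b\le5\Lambda+\delta+16\eta W_b$, and
\begin{equation}\label{eq:Wb}
W_b\le10\Lambda+2\delta .
\end{equation}

\paragraph{Step 3: replacing $R$ by $1$.}
We show that
\begin{equation}\label{eq:shift}
\sup_z\Exp\frac1{1+\|S_{b-1}+z\|}\le8000\Lambda .
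\end{equation}
If $R=1$, the left side is $W_{b-1}$ and \eqref{eq:Wb} suffices. Otherwise $\Prob(\|X\|\ge R)\ge1/2$. For every $y$,
\begin{equation}\label{eq:large}
\Exp\frac{\ind_{\|X\|\ge R}}{1+\|X+y\|}\le12\,w(y).
\end{equation}
Indeed, if $\|y\|\le R/2$, the left side is at most $2/R\le3w(y)$. If $\|y\|>R/2$, put $v=-y/\|y\|$. Step 1 gives $\Exp|\inner Xv|\le(1+M+2\eta)/b\le1$, so $\Prob(\|X+y\|<\|y\|/2)\le2/\|y\|$. The left side of \eqref{eq:large} is then at most $4/\|y\|\le12w(y)$.

By Hoeffding's inequality, at least a quarter of $X_1,\dots,X_{b-1}$ have norm at least $R$, except with probability $e^{-(b-1)/8}\le\delta$. On that event $1\le\frac4{b-1}\sum_{l<b}\ind_{\|X_l\|\ge R}$. So \eqref{eq:large} bounds the left side of \eqref{eq:shift} by $\delta+48W_{b-2}\le\delta+768W_b\le8000\Lambda$.

\paragraph{Step 4: the bound on $\Exp Q$.}
The quantity $I=\bar j_u+\ell$ is the minibatch average of a nonnegative function with mean at most $3\eta$. Conditioning on one index at a time and using \eqref{eq:shift},
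\[
\Exp\frac I{1+\|g\|}\le24000\,\eta\Lambda=0.012\Lambda .
\]
Suppose that \eqref{eq:onedir} holds for $v=u$, so that $\inner ug-\ell\ge3/4-I$. If $I\le1/4$, then $Q\ge1/(2\|g\|)$. If $I>1/4$, then
\[
Q\ge-\min\Big\{3,\frac I{\|g\|}\Big\}\ge-\frac{3+I}{1+\|g\|}\ge-\frac{13I}{1+\|g\|}.
\]
In both cases $Q\ge(\frac12-15I)/(1+\|g\|)$. When \eqref{eq:onedir} fails, this inequality is violated by at most $7/2$. Thus $\Exp Q\ge\Lambda/2-0.18\Lambda-3.5\delta\ge\Lambda/4$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The method will have to estimate $T\asymp L\Delta/\e^2$ hidden directions one after another. This plan follows \citet{Zhang} and \citet{Xia}; the latter also use Gaussian feature noise and simulate the oracle from a prefix of the hidden data. Rare informative samples are used by \citet{Arjevani}. Recursive instances that share one block of coordinates per level appear in \citet{Wu}. The additional difficulty here is to mask each direction with noise that is both smooth and bounded in variance. We use no result from these papers.

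Let $T=2^J$ with $J\ge1$, and put $m'=\lfloor d/(4J)\rfloor$ and $m=d-2Jm'\ge d/2$. Split the variable into a block $x\in\R^m$ and $2J$ blocks in $\R^{m'}$. The instance also depends on an integer $q\ge1$ and a radius $r\in[1,m^{1/4}]$. These parameters are chosen in Step 6, where we check that
\begin{equation}\label{eq:dim}
m\ge m'\ge C'\log(Tqd),\qquad \sqrt m\ge\log(4T)
\end{equation}
for a sufficiently large absolute constant $C'$.

\paragraph{Step 1: the objective.}
In any dimension let $\phi(x)=\sqrt{1+\|x\|^2}$ and $\psi(x)=\nabla\phi(x)=x/\phi(x)$. Let $P$ be the sum of $\phi$ over the blocks in use. A \emph{gadget} is a triple $(p,\theta,D)$ consisting of two smooth functions of these blocks and a number. We call it \emph{sound} if $0\le p\le D$, $0\le\theta\le1$, and
\begin{equation}\label{eq:sound}
\|\nabla(P-p-\lambda\theta)\|\ge\tfrac1{40}\quad\text{for all $\lambda\ge0$, at every point where $\theta<1$.}
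\end{equation}
The trivial gadget $\mathbf 0=(0,1,0)$ is sound.

The \emph{base gadget} uses the block $x$ and a direction $u\sim N(0,I_m/m)$. Fix a smooth nondecreasing function $\vartheta$ equal to $0$ on $(-\infty,\frac1{40}]$ and to $1$ on $[\frac1{20},\infty)$. Put
\[
a(x)=\inner u{\psi(x)},\qquad p=2+a,\qquad\theta=\vartheta(a),\qquad D=4 .
\]
This gadget is sound if $\frac12\le\|u\|\le2$. Indeed, $\nabla a=(u-a\psi)/\phi$, so the gradient in \eqref{eq:sound} is $W=\psi-\nu(u-a\psi)$ with $\nu\ge1/\phi$. We have
\[
\inner Wu=a-\nu(\|u\|^2-a^2),\qquad\inner W\psi=1-(1+\nu a)\phi^{-2}.
\]
Suppose that $a<\frac1{20}$ and $\|W\|<\frac1{40}$. The first identity gives $0\le\nu(\|u\|^2-a^2)<a+\frac1{20}<\frac1{10}$. Hence $|a|<\frac1{20}$, $\nu\le\frac12$ and $\phi\ge2$. The second identity then gives $\inner W\psi>\frac12$, a contradiction.

Given gadgets $\cG_1,\cG_2$ in the same variables $z$ and a radius $R\ge8$, we define their \emph{composition} $\cG_1\triangleright\cG_2$. It uses one new block $y$ and a \emph{key} $v$ uniform on $\{\pm R/\sqrt{m'}\}^{m'}$. Let $\chi(y)$ and $\bar\chi(y)$ be fixed smooth nonincreasing functions of $\|y-v\|/R$. The first equals $1$ on $[0,\frac18]$ and $0$ on $[\frac14,\infty)$. The second equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. Set
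\begin{gather*}
w(y)=R+\phi(y)-\phi(y-v)\in[0,2R],\qquad\Theta=\bar\chi+(1-\bar\chi)\theta_1,\\
p=(1-\chi)p_1+\chi(D_1+p_2)+\Theta w,\qquad\theta=\chi\theta_2,\qquad D=D_1+D_2+2R .
\end{gather*}
Composition preserves soundness. The bounds on $p$ and $\theta$ are immediate. At a point with $\theta<1$, there are three cases for the gradient in \eqref{eq:sound}.
\begin{itemize}
\item If $\chi=1$, then $\bar\chi=1$ and $\theta_2<1$. The $z$-gradient is that of $P-p_2-\lambda\theta_2$.
\item If $\chi=0$ and $\theta_1<1$, the $z$-gradient is that of $P-p_1-\lambda'\theta_1$, with $\lambda'=(1-\bar\chi)w\ge0$.
\item Otherwise $\chi<1$ and $\Theta=1$. Since $1$ is the maximum of $\Theta$, we have $\nabla\Theta=0$, and the $y$-gradient is
\[
\psi(y-v)+(D_1+p_2-p_1+\lambda\theta_2)(-\nabla\chi).
\]
Both terms are nonnegative multiples of $y-v$, and $\|y-v\|\ge R/8\ge1$. The norm is therefore at least $1/\sqrt2$.
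\end{itemize}

Let $\cG^{0}$ be the base gadget. For $0\le j<J$ let
\[
\cG^{j+1}=(\cG^j\triangleright\tilde\cG^j)\triangleright\mathbf 0 ,
\]
where both compositions have radius $R_j=8(3/2)^j$, and $\tilde\cG^j$ is a copy of $\cG^j$ in the same variables. All directions and keys are independent. The numbers $D$ satisfy $D^{j+1}=2D^j+4R_j$, so $D^j\le68\cdot2^j$.

Let $(p,\theta,D)=\cG^J$ and $F=P-p$. There are $T$ directions. If all their norms lie in $[\frac12,2]$, then
\begin{equation}\label{eq:F}
F(0)-\inf F\le68T,\qquad\|\nabla F\|\ge\tfrac1{40}\ \text{ wherever }\theta<1 .
\end{equation}

\paragraph{Step 2: smoothness.}
Assume again that the directions have norm at most $2$. Consider either composition with radius $R_j$. Its function $\theta_1$ is a product of at most two factors, each a cutoff of radius $R_j$ or $R_{j-1}$ or, when $j=0$, a function $\vartheta(a)$. So the derivatives of order $l\in\{1,2\}$ of $\chi$ and $\Theta$ have norm at most $CR_j^{-l}$. Also $\|\nabla w\|\le2$ and $\|\nabla^2w\|\le1$.

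It follows that the composition increases the larger of the two bounds on $\|\nabla p_1\|,\|\nabla p_2\|$ by at most $C(2^j/R_j+1)$. Thus these gradients are at most $C(4/3)^j$ at level $j$. The Hessian of the new function $p$ is the block diagonal matrix
\[
\operatorname{diag}\big((1-\chi)\nabla^2p_1+\chi\nabla^2p_2,\ \Theta\nabla^2w\big)
\]
plus terms that contain a derivative of $\chi$ or $\Theta$. The first matrix has norm at most $\max\{\|\nabla^2p_1\|,\|\nabla^2p_2\|,1\}$. The other terms have total norm at most
\[
C\left(\frac{(4/3)^j}{R_j}+\frac{2^j}{R_j^2}\right)\le C(8/9)^j .
\]
This is summable in $j$, so $\|\nabla^2F\|\le C$.

Call the directions and keys \emph{secrets}. Order them recursively: first those of $\cG_1$, then $v$, then those of $\cG_2$. There are at most $3T$ secrets. Denote the directions, in this order, by $u_1,\dots,u_T$, and let $a_t=\inner{u_t}{\psi(x)}$. Expanding the recursion gives
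\[
F=F^0+H,\qquad H=-\sum_{t=1}^T\pi_ta_t .
\]
Here $\pi_t$ is the product of the factors $\chi$ or $1-\chi$ that multiply the $t$-th base function $2+a_t$. The function $F^0$ is obtained by replacing every $2+a_t$ by $2$ and keeping all the functions $\theta$.

We have $\pi_t\ge0$ and $\sum_t\pi_t\le1$. By the product rule, a composition increases the bound on $\sum_t\|\nabla\pi_t\|$ by at most $C/R_j$, so this sum is at most $C$. The same reasoning then applies to $\sum_t\|\nabla^2\pi_t\|$. Hence
\begin{equation}\label{eq:pi}
\sum_t\big(\pi_t+\|\nabla\pi_t\|+\|\nabla^2\pi_t\|\big)\le C,
\end{equation}
and the same bound follows for the functions $\pi_t^2$. In particular $|H|\le2$, and $H$ and $F^0$ are $C$-smooth.

\paragraph{Step 3: the components.}
Define
\[
e(x)=\frac{(1,x)}{\phi(x)},\qquad\kappa(x)=\frac{\phi(x)}{\phi(x/r)}\in[1,r],\qquad\beta_t=\frac{\pi_t}\kappa\in[0,1],
\]
so that $e(x)$ is a unit vector in $\R^{m+1}$. Let
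\[
\Phi=\frac{r\kappa}{\sqrt m}\,\big(1,\ e,\ (\beta_t)_{t\le T},\ (\beta_t^2)_{t\le T}\big),\qquad h=\inner\Xi\Phi,
\]
where $\Xi$ is a standard Gaussian vector. Then $\|\Phi\|^2\le4r^4/m$.

Since $\kappa e=(1/\phi(x/r),\,r\psi(x/r))$, the Hessian of $\inner\xi{\kappa e}$ has norm at most $C\|\xi\|/r$. For $l\in\{1,2\}$, the $l$-th derivative of $1/\phi(x/r)$ has norm at most $C/(r^l\phi(x/r))$. So $\kappa$ and $1/\kappa$ have first and second derivatives bounded by $C$. The remaining entries of $\Phi$ are $r/\sqrt m$ times $\pi_t$ or $\pi_t^2/\kappa$. Using \eqref{eq:pi}, the usual bound on a maximum of Gaussians, and \eqref{eq:dim}, we find that $\sup\|\nabla^2h\|$ is bounded by a function of $\Xi$ alone whose mean is at most
\begin{equation}\label{eq:hsmooth}
\frac{Cr}{\sqrt m}\left(\frac{\sqrt m}r+\sqrt{\log(4T)}\right)\le C .
\end{equation}

Draw independent copies $\Xi_1,\dots,\Xi_{n'}$, giving functions $h_1,\dots,h_{n'}$. The finite sum has $n=2qn'$ components. Of these, $2n'$ are the \emph{informative} components
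\[
F^0+q(H+h_l),\qquad F^0+q(H-h_l),\qquad l=1,\dots,n',
\]
and the others equal $F^0$. Their average is exactly $F$. Their variance at a point is $(q-1)H^2+\frac q{n'}\sum_lh_l^2$.

Call the instance \emph{valid} if all $\|u_t\|\in[\frac12,2]$, if $\frac1{n'}\sum_l\Xi_l\Xi_l^\top\preceq2I$, and if the mean smoothness constant of the $h_l$ is at most twice the constant in \eqref{eq:hsmooth}. By Gaussian concentration, \eqref{eq:dim} and the law of large numbers, this has probability at least $15/16$ for large $n'$. A valid instance satisfies \eqref{eq:F}. Its mean smoothness constant is at most an absolute constant $C_1$, because the informative components form a fraction $1/q$ of the sum. Its variance is everywhere at most
\begin{equation}\label{eq:variance}
4(q-1)+8qr^4/m .
\end{equation}
We also allow a \emph{noiseless} version, with $q=r=1$ and all $h_l=0$. Its variance is zero.

\paragraph{Step 4: what three values reveal.}
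The following inequality shows that three evaluations cannot cancel the noise while keeping the signal.

\begin{lem}\label{lem:three}
Let $e_1,e_2,e_3$ be unit vectors, $b_1,b_2,b_3\in[0,1]$ and $\lambda\in\R^3$. Then
\[
\Big\|\sum_i\lambda_ib_ie_i\Big\|\le7S,\qquad\text{where }S=\Big\|\sum_i\lambda_i(1,e_i,b_i,b_i^2)\Big\| .
\]
\end{lem}

\begin{proof}
Two of the three coefficients have the same sign, so we may assume $\lambda_2,\lambda_3\ge0$. Write
\[
\sum_i\lambda_ib_ie_i=b_1\sum_i\lambda_ie_i+e_1\sum_i\lambda_i(b_i-b_1)+\sum_i\lambda_i(b_i-b_1)(e_i-e_1).
\]
The first two terms have norms at most $S$ and $2S$. Expanding the squares and using $\|e_i\|=1$ gives $\sum_i\lambda_i(b_i-b_1)^2\le4S$ and $\sum_i\lambda_i\|e_i-e_1\|^2\le4S$. Only the nonnegative weights $\lambda_2,\lambda_3$ contribute to these two sums and to the third term. By Cauchy--Schwarz, that term has norm at most $4S$.
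\end{proof}

Fix $t$ and three points $z_1,z_2,z_3$ with first blocks $x_1,x_2,x_3$. Let $M$ be the $3\times m$ matrix with rows $\pi_t(z_i)\psi(x_i)^\top$, and let $\Sigma_h$ be the covariance of $(h(z_i))_{i\le3}$ given the keys. Apply Lemma~\ref{lem:three} with coefficients $\lambda_i\kappa(x_i)$, vectors $e(x_i)$ and numbers $\beta_t(z_i)$. Since $\psi$ is a subvector of $e$, we obtain
\begin{equation}\label{eq:dominate}
\|M^\top\lambda\|^2\le\frac{49m}{r^2}\,\lambda^\top\Sigma_h\lambda\qquad\text{for all }\lambda\in\R^3 .
\end{equation}
The only property of $\pi_t$ used here is $0\le\pi_t\le1$.

\paragraph{Step 5: the number of rounds.}
The \emph{gate} of $u_t$ is $\vartheta(a_t)$, and the gates of a key are its functions $\chi$ and $\bar\chi$. A point \emph{hits} $u_t$ if $a_t>\frac1{40}$, and it hits a key $v$ if $\|y-v\|<R/2$ in the corresponding block. The gates of a secret vanish at points that do not hit it. A fixed point hits a given secret with probability at most $e^{-cm'}$. For a direction this is a Gaussian tail bound. For a key, a hit implies $\inner yv>\frac{\sqrt3}2R\|y\|$, and Hoeffding's inequality applies.

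The \emph{$t$-truncation} of the components is obtained by replacing with zero the gates of $u_t$ and of all later secrets. It does not depend on the secrets after $u_t$, and it depends on $u_t$ only through the term $\pi_ta_t$. To see this, note by induction that the function $\theta$ of every nontrivial gadget has a gate of its last secret as a factor. Apart from its gates, a key after $u_t$ occurs only in $\Theta w$. There $\Theta$ becomes zero, since both $\bar\chi$ and $\theta_1$ do. Apart from its gate, a direction $u_s$ occurs only in $\pi_sa_s$. For $s>t$, the weight $\pi_s$ contains the factor $\chi$ of the composition that separates $u_t$ from $u_s$, and so it becomes zero.

Fix the seed of the method and consider the following game. A pointer $t$ starts at $1$. When the method submits three points, the pointer is increased for as long as one of them hits $u_t$. If it exceeds $T$, the game ends. Otherwise the round is answered from the $t$-truncation, with a fresh Gaussian vector $\Xi$ if the index is informative. \emph{Stage $t$} consists of the rounds answered with pointer $t$. Put $N_1=\lfloor c_1qmr^2\rfloor$, with $c_1$ a small absolute constant. Call a stage \emph{short} if it ends with fewer than $N_1$ rounds.

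We claim that a stage that has begun is short with conditional probability at most $1/16$. Condition on the history at its beginning and on the secrets before $u_t$. Then $u_t\sim N(0,I/m)$. Consider the run in which the pointer stays at $t$ forever; it agrees with the game until the first hit of $u_t$. In this run, an uninformative answer is a known vector. An informative answer is equivalent to $Mu_t$ plus independent $N(0,\Sigma_h)$ noise. Here $M$ and $\Sigma_h$ are computed from the truncated weights, so they are known. Therefore, after $k$ rounds, the conditional law of $u_t$ is $N(\nu_k,\Sigma_k)$, where $\Sigma_k\preceq I/m$ and $(\nu_k)$ is a martingale with $\nu_0=0$.

In an informative round, the Gaussian conditioning formula shows that $\nu_{k+1}-\nu_k$ has conditional second moment $\sum_l\|\Sigma_kM^\top\lambda_l\|^2$. The sum is over at most three vectors $\lambda_l$, orthonormal with respect to $M\Sigma_kM^\top+\Sigma_h$. By \eqref{eq:dominate}, each term is at most $\|M^\top\lambda_l\|^2/m^2\le49/(mr^2)$. In the noiseless version each term is at most $\frac1m\lambda_l^\top M\Sigma_kM^\top\lambda_l\le1/m$, so the same bound holds. A round is informative with probability $1/q$. Doob's inequality now gives, for $c_1$ small enough,
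\[
\Prob\Big(\max_{k\le N_1}\|\nu_k\|>\tfrac1{80}\Big)\le6400\cdot\frac{147N_1}{qmr^2}\le\frac1{32}.
\]
When $\|\nu_k\|\le\frac1{80}$, each point of the next round hits $u_t$ with conditional probability at most $e^{-m/12800}$, because $\|\psi\|\le1$. By \eqref{eq:dim}, $3N_1e^{-m/12800}\le1/32$. This proves the claim.

By Markov's inequality, fewer than $T/2$ stages are short with probability at least $7/8$. In that case the game answers at least $N_2=TN_1/2$ rounds.

It remains to compare the game with the true run. During stage $t$, the secrets after $u_t$ are independent of the history. So the probability that one of the first $N_2$ answered rounds hits a secret after its current $u_t$ is at most $9TN_2e^{-cm'}$, which is at most $1/16$ by \eqref{eq:dim}. For large $n'$, the probability that two of the first $N_2$ indices involve the same $h_l$ is at most $1/16$. If neither event occurs, the two runs can be coupled to coincide, since every truncated gate vanishes at the points where it is evaluated. Moreover no such point hits the last secret, so $\theta=0$ at all of them.

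Thus, with probability at least $1-\frac18-\frac3{16}>\frac12$, the instance is valid and $\|\nabla F\|\ge\frac1{40}$ at all points of the first $N_2$ rounds. This remains true after averaging over the seed. Hence some fixed valid instance has the latter property with probability at least $1/2$.

\paragraph{Step 6: choice of the parameters.}
Put $\ell_0=120C_1\e/L$ and $V=L\ell_0^2/C_1=14400\,C_1\e^2/L$. Replace each component $F_i$ by $f_i(z)=VF_i(z/\ell_0)$. The mean smoothness constant becomes at most $L$, and the gradient bound $\frac1{40}$ becomes $3\e$. Let $T$ be the largest power of two not exceeding $\Delta/(68V)$. Then the gap is at most $\Delta$, and $T\ge\max\{2,cL\Delta/\e^2\}$.

Let $\bar A=A/V^2$, which is a constant multiple of $\rho^2$. Choose
\[
\begin{array}{ll}
q=\lfloor\bar A/12\rfloor,\quad r=m^{1/4}&\text{if }\bar A\ge12,\\[2pt]
q=1,\quad r=(m\bar A/12)^{1/4}&\text{if }12/m\le\bar A<12,\\[2pt]
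\text{the noiseless version}&\text{if }\bar A<12/m .
\end{array}
\]
In the first two cases \eqref{eq:variance} is at most $\bar A$, and in the third the variance is zero. So \eqref{eq:A} holds. In every case $qmr^2\ge c(d+d^{3/2}\rho+d^{3/2}\rho^2)$.

Both $J$ and $\log q$ are at most a constant times $\log((1+\rho)L\Delta/\e^2)$. The hypothesis on $d$ therefore makes $\sqrt d$ an arbitrarily large multiple of $\log(Tq)$, and $m'$ an arbitrarily large multiple of $\sqrt d$. This gives \eqref{eq:dim} and $N_1\ge1$. We conclude that $N_2\ge cTqmr^2\ge cN_*$. \qed

\end{document}
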